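# The communication cost of violation-free distributed optimization without the rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Violation-free distributed optimization algorithms keep the coupling constraints satisfied at every iteration, and they typically require each local constraint matrix to have full row rank. This work quantifies the communication needed to drop that requirement. We consider agents that start from a feasible point, broadcast real numbers, and hold private dense matrices whose ranks fall short of the number of equality constraints by $k_1\le\dots\le k_N$. Messages and decisions are assumed continuously differentiable on some open set of instances. First, we show that two agents need exactly $k_1k_2+k_1+k_2$ numbers to reach any other feasible point, however well conditioned the problem is. For $N$ agents we give an explicit lower bound, which an elimination algorithm meets within a factor of two and within an additive $(N-2)k_1$. Then, for semialgebraic algorithms, the lower bound is extended to inequality constraints whose Slater margin tends to zero. For two agents sharing $k$ polynomial equality constraints of fixed degree $p$, the cost for smooth algorithms is of order $k^{p+1}$. Finally, we give an example with $Q$ constraints in which dual ascent halves its error at each iteration, while semialgebraic violation-free algorithms with comparable message size stay at the initial point for $\Omega(Q)$ iterations.

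## 1 Introduction

In resource allocation and safe multi-agent control, the agents' decisions are tied together by constraints that represent physical balances. An iterative algorithm for such problems may be interrupted at any time, so it is desirable that all its iterates be feasible.

Liu, Tan, Wu, Dimarogonas and Johansson [1] achieve this, with an $O(1/t^2)$ rate for smooth strongly convex costs and two broadcast numbers per agent, constraint and iteration. They assume that the constraint rows affecting each agent are linearly independent, so that any agent can absorb any change in its share of the resources. This fails whenever an agent has fewer variables than constraints. Relaxing this rank condition and treating nonlinear constraints are both left open in [1]. The present work shows how far one can go in these two directions.

### 1.1 Related works

All-time feasibility has a long history in resource allocation; see, e.g., [2]. For multi-dimensional constraints, the authors in [3] let neighboring agents solve joint subproblems. The method in [4] requires every local problem to be strictly feasible for every allocation, and the more recent method in [5] assumes full row rank.

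If feasibility is only required in the limit, no local rank condition is needed. The authors in [6, 7] obtained linear rates, together with matching lower bounds for first-order methods in terms of condition numbers. Those bounds do not separate violation-free algorithms from the others.

Communication with real-valued messages was studied by Abelson [8], whose lower bound is the rank of a mixed Hessian. Luo and Tsitsiklis obtained a quadratic bound for computing an entry of a matrix inverse within a restricted class of protocols [9], and a tight bound for computing a root of a univariate polynomial [10]. Decision problems were treated in [11, 12]. We borrow from this literature the model and the idea of differentiating along level sets of the messages. However, it concerns prescribed outputs, whereas an optimization algorithm may choose its next iterate from a large feasible set.

The closest results count bits. Over finite fields, Sherstov and Storozhenko [13] determined, up to constant factors, the cost of approximating the rank of a matrix and the dimension of the intersection of two subspaces. Their subspace bound also has a product form. A random projection reduces their rank problem to the finite-field version of our two-agent problem, so in that setting the quadratic order for $k_1=k_2$ follows from their work. The authors in [14] proved a quadratic one-way bound for approximating an essentially unique real null vector. These results do not apply to interactive real-valued messages, and they do not give exact constants.

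### 1.2 Our contribution

We count the real numbers that must be sent before a violation-free algorithm can leave a known feasible point. Let $k_i$ be the amount by which agent $i$ misses the rank condition.

- i) For continuously differentiable protocols on an open set of dense matrices, at least $\Gamma-1$ numbers are needed on any network. Here $\Gamma$ is explicit and lies between $\frac12(k_1+1)(k_2+1)$ and $(k_1+1)(k_2+1)$. With broadcast communication, the bound is exact for two agents, asymptotically exact for fixed $N$ and growing $k_i$, and always tight within a factor of two.
- ii) Below the same threshold, semialgebraic algorithms for two-sided inequality constraints with margin $\sigma$ move by only $O(\sigma)$ as $\sigma\to0$, on almost every instance.
- iii) For two agents sharing $k$ polynomial equality constraints of fixed degree $p$, smooth protocols need $\Theta(k^{p+1})$ numbers. Even for $k=1$, no bound independent of the degree exists.

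The main idea is as follows. An agent that speaks early does not yet know which decision it will take. Whatever it reveals about its final decision, it must therefore reveal about every decision that is still possible. Since some agent has to speak early, the cost is a product of two dimensions.

### 1.3 Paper organization and notation

Section 2 states the problem. Section 3 reformulates protocols in terms of subspaces and presents an algorithm. Section 4 proves the lower bound, and Section 5 extends it. Section 6 gives an example, and Section 7 concludes.

$D_jF[\xi]$ is the derivative of $F$ with respect to the data of agent $j$ in the direction $\xi$. Matrices carry the Frobenius inner product, and $\lVert\cdot\rVert$ is the Euclidean or the induced norm. We let $\mathbb N=\{0,1,\dots\}$ and write $|b|=\sum_ib_i$ for a vector $b$ with entries in $\mathbb N$.

## 2 Problem statement

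### 2.1 Basic setup

Consider $N\ge2$ agents and the problem

$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^NE_ix_i=0,\tag{1}$$

where $E_i\in\mathbb R^{Q\times d_i}$ is known only to agent $i$. The equality-constrained problem of [1] takes this form once a known feasible point is shifted to the origin. The costs are arbitrary but fixed, and may be known to all agents. An *instance* is a tuple $E=(E_1,\dots,E_N)$.

**Assumption 1.** Each $E_i$ has full column rank $d_i\ge1$, and $\sum_id_i\ge Q+1$.

The first condition removes directions in which an agent can move alone. The second ensures that nonzero feasible points exist. Let $U_i=\operatorname{Range}(E_i)$. We call $k_i=Q-d_i$ the *rank defect* of agent $i$, and number the agents so that $k_1\le\dots\le k_N$. When every constraint affects every agent, the rank condition of [1] says that all defects are zero.

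### 2.2 Communication model

Let $\Omega=\Omega_1\times\dots\times\Omega_N$, where each $\Omega_i$ is a nonempty open set of matrices of full column rank. These sets may be arbitrarily small.

**Definition 1.** A *protocol of length $c$* on $\Omega$ consists of speakers $i_1,\dots,i_c$, messages $m_t:\Omega\to\mathbb R$ and decisions $x_i:\Omega\to\mathbb R^{d_i}$ such that

- i) $m_t(E)$ is determined by $E_{i_t}$ and $m_1(E),\dots,m_{t-1}(E)$;
- ii) $x_i(E)$ is determined by $E_i$ and $m_1(E),\dots,m_c(E)$.

The protocol is $C^r$ if its messages and decisions are $C^r$ functions of $E$. It is *violation-free* if $\sum_iE_ix_i(E)=0$ on $\Omega$, and it *moves* if $x(E)\ne0$ for some $E$. We write $c_i$ for the number of messages sent by agent $i$.

Here every message is heard by all agents. Our lower bounds therefore hold on every communication graph, while our upper bounds assume a complete graph or a shared channel. An iterative algorithm gives a protocol by being stopped at some iteration.

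*Example.* Let $U_1,U_2$ be planes in $\mathbb R^3$, so that $k_1=k_2=1$. To move, the agents need a nonzero vector of $U_1\cap U_2$. Agent 1 can announce its plane with two numbers, and agent 2 can then specify the common line with one. Theorem 1 shows that three numbers are necessary. This remains true for two hyperplanes in $\mathbb R^Q$, although there are then many more vectors to choose from.

**Remark 1.** Some regularity is indispensable, since otherwise the digits of a whole matrix could be packed into one number. Call a protocol *semialgebraic* if its messages and decisions are semialgebraic, where we also allow each speaker to be selected by a semialgebraic function of the earlier messages. This covers algorithms built from a bounded number of arithmetic operations, comparisons, roots and exact solutions of strongly convex quadratic programs, such as those of [1] with strongly convex quadratic costs. A semialgebraic function is analytic outside a set of lower dimension [15]. Hence almost every instance has a product neighborhood on which such a protocol is $C^\infty$ and has fixed speakers.

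## 3 Problem reformulation and algorithm

This section replaces a protocol by the subspaces of perturbations that its messages do not detect. It then introduces $\Gamma$ and an algorithm whose length is close to it.

### 3.1 Problem reformulation

**Definition 2.** An *information structure of length $c$* on an open set $O\subseteq\Omega$ consists of speakers $i_1,\dots,i_c$, $C^1$ maps $x_i:O\to\mathbb R^{d_i}$, and subspaces $T_i(t)\subseteq\mathbb R^{Q\times d_i}$, $0\le t\le c$, that depend continuously on $E$. At every $E\in O$ we require:

- i) $T_i(0)$ is the whole space. If $i\ne i_t$, then $T_i(t)=T_i(t-1)$. If $i=i_t$, then $T_i(t)$ is a subspace of $T_i(t-1)$ of codimension at most one.
- ii) Every $\xi\in T_j(t)$ is the velocity at $E$ of a $C^1$ curve on which only $E_j$ varies and all $T_i(t)$, $i\ne j$, are constant.
- iii) $D_jx_i[\xi]=0$ for all $i\ne j$ and $\xi\in T_j(c)$.

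**Proposition 1.** *Given a $C^1$ protocol, let*

$$T_i(t)=\{\xi:\ D_im_\tau[\xi]=0\text{ for all }\tau\le t\}.\tag{2}$$

*The set $O$ on which all these subspaces have locally constant dimension is open and dense in $\Omega$. Together with the speakers and decisions, they form an information structure on $O$.*

**Proof.** The dimensions are bounded, integer valued and upper semicontinuous, so $O$ is open and dense. On $O$, the subspaces are kernels of continuous matrices of locally constant rank, and hence are continuous.

We use the classical rectangle property: the set of instances sharing their first $t$ messages with $E$ is a product $L_1(t)\times\dots\times L_N(t)$. Indeed, once the earlier messages are fixed, prescribing the next one restricts only the speaker's data. By the constant rank theorem, if $E\in O$, then $L_i(t)$ is near $E_i$ a manifold with tangent space $T_i(t)$.

i) If $i\ne i_t$, then $L_i(t)=L_i(t-1)$. If $i=i_t$, one linear equation is added in (2).

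ii) Move $E_j$ along a curve in $L_j(t)$ with velocity $\xi$. For $i\ne j$, neither the set $L_i(t)$ nor the point $E_i$ changes, so the tangent space $T_i(t)$ does not change.

iii) Along such a curve with $t=c$, both $E_i$ and all messages are constant. Hence so is $x_i$. ∎

### 3.2 Cost function and elimination algorithm

Define

$$q(b)=\sum_{i=1}^N(k_i+1)b_i-\sum_{i<j}b_ib_j,\qquad\Gamma=\max_{w\in\mathbb N}\ \min_{b\in\mathbb N^N,\ |b|=w}q(b).\tag{3}$$

Let $z_0\le z_1\le\cdots$ list, with multiplicity, the numbers $k_i+m$ for $1\le i\le N$ and $m\ge1$.

**Lemma 1.** *Under Assumption 1,*

- *i) $\Gamma=\sum_{l\ge0}\max\{z_l-l,0\}$;*
- *ii) there is $b\in\mathbb N^N$ with $q(b)=\Gamma$, $b_1=0$, $|b|=k_1+1$ and $b_i\le d_i$ for all $i$;*
- *iii) $(k_1+1)(k_2+1)-\frac12k_1(k_1+1)\le\Gamma\le(k_1+1)(k_2+1)$, and the upper bound is attained if $N=2$.*

**Proof.** i) For $|b|=w$ we have

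$$q(b)=\sum_i\sum_{m=1}^{b_i}(k_i+m)-\frac{w(w-1)}2.$$

The inner minimum in (3) is therefore $\sum_{l<w}(z_l-l)$. The entries of agent 1 include every integer from $z_0$ on, so $z_{l+1}-z_l\in\{0,1\}$. Thus $z_l-l$ starts at $k_1+1$ and falls by zero or one at each step, which gives the formula.

ii) At least $\sum_id_i\ge Q+1$ entries are at most $Q$, so $z_Q\le Q$. Hence there is a first index $w\le Q$ with $z_w=w$. Order equal entries so that $z_w$ belongs to agent 1, and let $b_i$ count the entries of agent $i$ among $z_0,\dots,z_{w-1}$. Then $q(b)=\Gamma$. If $b_i>0$, then $k_i+b_i\le w\le Q$, that is, $b_i\le d_i$.

Moreover, $k_1+b_1+1=z_w=w$, so $\sum_{i\ge2}b_i=k_1+1$. The coefficient of $b_1$ in $q$ thus vanishes, and we may replace $b_1$ by zero.

iii) The lower bound follows from ii), because $\sum_{i<j}b_ib_j\le\frac12k_1(k_1+1)$. This sum is zero if $N=2$. For the upper bound, given $w$, use $b_1=\min\{w,k_2+1\}$ and $b_2=w-b_1$ in (3). ∎

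For instance, if all defects equal $k$, then $z_l=k+1+\lfloor l/N\rfloor$ and $\Gamma=\frac{N}{2(N-1)}k^2+O(k+1)$.

Take $b$ from Lemma 1-ii). In this subsection, label the agents with $b_i>0$ as $2,\dots,n$, and put $w_1=0$ and $w_i=b_2+\dots+b_i$. Algorithm 1 is block Gaussian elimination with these block sizes.

**Algorithm 1: Violation-free move by elimination**

1. Set $W_1=\{0\}$. For $i=2,\dots,n$, agent $i$ selects a subspace $V_i\subseteq U_i$ of dimension $b_i$ and announces $W_i=W_{i-1}\oplus V_i$.
2. Agent 1 selects $r_1\in U_1\cap W_n$ whose first coordinate in a public basis of $W_n$ is $1$, and announces $\rho=r_1$.
3. For $i=n,\dots,2$, agent $i$ selects $r_i\in V_i$ with $\rho+r_i\in W_{i-1}$, and announces the new value $\rho\leftarrow\rho+r_i$.
4. Each agent outputs the solution of $E_ix_i=r_i$, where $r_i=0$ for $i>n$.

**Proposition 2.** *Under Assumption 1, near almost every instance Algorithm 1 is a $C^\infty$ violation-free protocol that moves. Its length is at most $\Gamma-1+\Delta$, where*

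$$\Delta=\min\left\{(N-2)k_1,\ \tfrac12k_1(k_1+1)\right\}.$$

**Proof.** In step 1, the earlier announcements fix coordinates on $\mathbb R^Q/W_{i-1}$. Note that $w_{i-1}\le k_1\le k_i$. So, for almost every $E_i$, the image of $U_i$ in this quotient is the range of $\begin{bmatrix}I\\Z\end{bmatrix}$ for a unique $Z\in\mathbb R^{(k_i-w_{i-1})\times d_i}$. Agent $i$ lets $V_i$ correspond to the first $b_i$ columns and announces those columns of $Z$. Step 1 costs

$$\sum_{i=2}^nb_i(k_i-w_{i-1})=q(b)-|b|=\Gamma-k_1-1.$$

We have $\dim W_n=k_1+1$. For almost every $E_1$, the space $U_1$ is complementary to the span of the last $k_1$ basis vectors of $W_n$. Thus $r_1$ exists, is unique and nonzero, and costs $k_1$ numbers.

Step 3 costs $w_2+\dots+w_{n-1}$. These are at most $N-2$ distinct integers between $1$ and $k_1$, so their sum is at most $\Delta$. At the end, $\sum_ir_i=\rho\in W_1=\{0\}$. All quantities are locally rational functions of $E$. ∎

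**Remark 2.** Step 1 need only be run once, after which any iterative method can be made violation-free. Given an iterate $\hat x$, the agents announce $E_i\hat x_i$ and form $\rho=\sum_iE_i\hat x_i$. Agent 1 adds to $\rho$ the unique $r_1\in U_1$ that brings it into $W_n$ with first coordinate zero. Step 3 is then run, and $E_i\hat x_i$ is corrected by $r_i$. This takes at most $2NQ$ numbers. The correction is a fixed linear map that leaves feasible points unchanged, so it multiplies the distance to an optimizer by at most an instance-dependent constant.

## 4 Communication analysis

### 4.1 Counting revealed directions

Fix an information structure with $\sum_iE_ix_i=0$ on $O$ and $x\not\equiv0$. Define

$$\Lambda_i(t)=\{\lambda\in U_i^\perp:\ \lambda^T\xi x_i=0\text{ for all }\xi\in T_i(t)\},\qquad h_i(t)=k_i-\dim\Lambda_i(t),$$

$$X_i(t)=\operatorname{Span}(x_i)+\sum_{j\ne i}D_jx_i[T_j(t)],\qquad a_i(t)=\dim X_i(t).$$

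Equivalently, $h_i(t)=\dim(U_i+T_i(t)x_i)-d_i$. Informally, $h_i(t)$ counts the directions outside $U_i$ in which $E_ix_i$ is still hidden after $t$ messages. The number $a_i(t)$ measures how uncertain agent $i$ still is about its own decision.

Choose a point of $O$ at which the number of nonzero $x_i$ is largest. Near it, the set $S=\{i:x_i\ne0\}$ is constant. The functions $h_i(t)$ are lower semicontinuous, so after a small perturbation they are all locally constant too. We work at such a point $E$. Since each $E_i$ is injective, $|S|\ge2$.

**Lemma 2.** *For each $i\in S$,*

- *i) $h_i$ and $a_i$ are nonincreasing, with $h_i(0)=k_i$, $h_i(c)=0$ and $a_i(c)=1$. Message $t$ can change $h_i$ only if $i=i_t$, and $a_i$ only if $i\ne i_t$;*
- *ii) $h_i(t)+1\le\sum_{j\in S\setminus\{i\}}a_j(t)$ for all $t$;*
- *iii) $c_i\ge\sum_{t=1}^c\big(h_i(t-1)-h_i(t)\big)a_i(t)$.*

**Proof.** Differentiating the constraint with respect to $E_i$ in a direction $\xi$ gives

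$$\xi x_i+\sum_{j\in S}E_j\,D_ix_j[\xi]=0.\tag{4}$$

i) Monotonicity and the last claim follow from Definition 2-i). Since $x_i\ne0$, we have $h_i(0)=k_i$. Definition 2-iii) gives $a_i(c)=1$. Combined with (4), it also gives $T_i(c)x_i\subseteq U_i$, so $h_i(c)=0$.

ii) By (4),

$$U_i+T_i(t)x_i\subseteq U_i+\sum_{j\in S\setminus\{i\}}E_jX_j(t).\tag{5}$$

The sum on the right is not direct, because $\sum_{j\in S}E_jx_j=0$. Its dimension is therefore at most $d_i+\sum_{j\in S\setminus\{i\}}a_j(t)-1$.

iii) Let $R(t)=T_i(t)^\perp$. These spaces increase with $t$, and $\dim R(c)\le c_i$. For $\lambda\in U_i^\perp$, we have $\lambda\in\Lambda_i(t)$ if and only if $\lambda x_i^T\in R(t)$. We claim that

$$\lambda v^T\in R(c)\qquad\text{for all }\lambda\in\Lambda_i(t),\ v\in X_i(t).\tag{6}$$

This is clear for $v=x_i$. By linearity, it remains to consider $v=D_jx_i[\xi]$ with $j\ne i$ and $\xi\in T_j(t)$.

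Take the curve of Definition 2-ii), with parameter $s$. Along it, $U_i$ and $R(t)$ are constant, and $x_i(s)$ is $C^1$. Thus $\Lambda_i(t)$ is the kernel of a $C^1$ family of linear maps $U_i^\perp\to\mathbb R^{Q\times d_i}/R(t)$. The family has constant rank because $h_i(t)$ is locally constant. Hence $\lambda$ extends to a $C^1$ curve $\lambda(s)\in U_i^\perp$ with $\lambda(s)x_i(s)^T\in R(t)$. Differentiating at $s=0$ yields

$$\lambda'(0)x_i^T+\lambda v^T\in R(t)\subseteq R(c).$$

Since $\lambda'(0)\in U_i^\perp=\Lambda_i(c)$, the first term lies in $R(c)$. This proves (6).

Now choose a basis $\lambda_1,\dots,\lambda_{k_i}$ of $U_i^\perp$ adapted to the increasing chain $\Lambda_i(t)$. Let $\tau_l$ be the time at which $\lambda_l$ enters the chain. The spaces $\{\lambda_lv^T:v\in X_i(\tau_l)\}$ are independent, and they lie in $R(c)$ by (6). Hence $c_i\ge\sum_la_i(\tau_l)$, which is the assertion. ∎

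### 4.2 Number of messages

**Theorem 1.** *Under Assumption 1, every $C^1$ violation-free protocol that moves has length at least $\Gamma-1$. Consequently, the least length $c^*$ of such a protocol, over all choices of $\Omega$, satisfies*

$$\Gamma-1\le c^*\le\Gamma-1+\Delta\le2(\Gamma-1).$$

*For two agents, $c^*=k_1k_2+k_1+k_2$.*

**Proof.** We prove that $c\ge\Gamma-1$ for every information structure with $\sum_iE_ix_i\equiv0$ and $x\not\equiv0$. By Proposition 1 and the density of $O$, this covers protocols. Set $a_i=h_i=0$ for $i\notin S$.

Split the evolution of $(a,h)$ into unit steps. At message $t$, first lower $h_{i_t}$ to its new value, and then lower the coordinates of $a$ one unit at a time. Charge the current value of $a_i$ whenever $h_i$ is lowered. By Lemma 2-i) and iii), the total charge is at most $c$. Consider

$$\Psi(a,h)=\sum_{i\in S}a_i(h_i+1)-\sum_{i<j}a_ia_j-1.$$

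Lowering $h_i$ decreases $\Psi$ by exactly the charge. Lowering $a_i$ changes $\Psi$ by $\sum_{j\ne i}a_j-h_i-1$. This is nonnegative by Lemma 2-ii), since at that moment $h=h(t)$ and $a\ge a(t)$. In the final state, $\Psi=|S|-\binom{|S|}2-1\le0$.

It follows that the charges made after any state $(a,h)$ total at least $\Psi(a,h)$. Because $a$ is nonincreasing, those made before it total at least $\sum_{i\in S}a_i(k_i-h_i)$. Adding the two gives

$$q(a)\le c+1\tag{7}$$

for every vector $a$ that is visited.

The visited vectors realize every value of $w=|a|$ from $|S|$ to $|a(0)|$. For larger $w$, raise one coordinate $i\in S$ of $a(0)$. Each unit changes $q$ by $k_i+1-\sum_{j\ne i}a_j(0)\le0$, so (7) persists. For $w<|S|$, let $a$ be the indicator of $w$ agents in $S$. Lemma 2 gives $c\ge\sum_{i\in S}k_i$, and so $q(a)\le c+w-\binom w2\le c+1$.

Thus (7) holds for some $a$ of every size $w$, and (3) yields $\Gamma\le c+1$. The remaining claims follow from Proposition 2 and Lemma 1-iii). ∎

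By Remark 1, a semialgebraic violation-free algorithm that has sent fewer than $\Gamma-1$ numbers is still at $x=0$ on almost every instance.

**Remark 3.** The mixed Hessian bound of [8] does not give Theorem 1. Let $N=2$ and $Q=k_1+k_2+1$, so that $U_1\cap U_2$ is generically a line. The instances with a given common line form, locally, a product of manifolds of codimensions $k_1$ and $k_2$. The mixed Hessian of any smooth function of that line therefore has rank at most $k_1+k_2$.

The next result shows that the cost cannot be spread thinly over a large network.

**Proposition 3.** *Consider a protocol as in Theorem 1, and let $B_i$ be the set of agents $j\ne i$ whose decision depends on $E_i$. Then $\sum_{j\in B_i}c_j\ge k_1^2/4$ for some $i$.*

**Proof.** Assume $k_1\ge1$ and let $\ell=\lceil k_1/2\rceil$. Let $\tau$ be the last time at which some $i\in S$ has $h_i(\tau)\ge\ell$. A message changes only one coordinate of $h$, so $h_j(\tau)\le\ell-1$ for the other $j\in S$. Lemma 2-iii) then gives $c_j\ge(k_1-\ell+1)a_j(\tau)$.

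By (4), only the agents in $B_i$ are needed in the sum in (5), so $\sum_{j\in B_i\cap S}a_j(\tau)\ge\ell$. Hence $\sum_{j\in B_i}c_j\ge\ell(k_1-\ell+1)\ge k_1^2/4$. ∎

For example, suppose the agents lie on a line graph and each sends at most $Q$ numbers per round. After $K$ rounds, $|B_i|\le2K$ and $c_j\le KQ$. Moving thus requires $K\ge k_1/\sqrt{8Q}$, whatever the number of agents.

## 5 Extension to inequality and nonlinear constraints

### 5.1 Inequality constraints

Replace the constraint in (1) by

$$-\sigma\mathbf 1\le\sum_{i=1}^NE_ix_i\le\sigma\mathbf 1,\tag{8}$$

where $\sigma\in(0,1)$ is known to all agents. The origin is now strictly feasible, and $\sigma$ can be read as a Slater margin or as a tolerance. One cannot simply let $\sigma\to0$ in the messages, because information may sit in their higher-order terms. We take the limit of the subspaces (2) instead, using Puiseux's theorem with parameters (cf. [16]). For completeness, we include a proof of the version needed.

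**Lemma 3.** *Let $F:\Omega\times(0,1)\to\mathbb R$ be semialgebraic. For almost every point of $\Omega$, there are a neighborhood $O$, integers $\nu\ge1$ and $l\ge0$, and $u_0>0$ such that $u^lF(E,u^\nu)$, $0<u<u_0$, extends analytically to $O\times(-u_0,u_0)$.*

**Proof.** The function $F$ is a root of a nonzero squarefree polynomial $G(E,\sigma,\cdot)$. Write the product of its leading coefficient and its discriminant as $\sigma^mH(E,\sigma)$, with $H(\cdot,0)\not\equiv0$. The discontinuity set of $F$ has dimension at most $\dim\Omega$, so its closure meets $\{\sigma=0\}$ in a set of smaller dimension [15]. Take a point outside that set at which $H(\cdot,0)\ne0$.

In a complex neighborhood, the roots of $G$ are simple for $\sigma\ne0$ and are $O(|\sigma|^{-m})$. A substitution $\sigma=u^\nu$ makes them single valued and holomorphic for $u\ne0$. After multiplication by $u^{\nu m}$, they extend to $u=0$ by Riemann's extension theorem. By continuity, $F$ coincides with one of these roots. ∎

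**Theorem 2.** *Suppose Assumption 1 holds. Consider protocols of a fixed length $c<\Gamma-1$, one for each $\sigma\in(0,1)$, that are semialgebraic jointly in $(E,\sigma)$ and whose decisions always satisfy (8). Then, for almost every $E$,*

$$x(E,\sigma)=O(\sigma)\qquad\text{as }\sigma\to0.$$

**Proof.** Let $\Pi_i(t)$ be the orthogonal projector onto the space (2), set to zero where the messages are not differentiable in $E$. It is semialgebraic in $(E,\sigma)$. Apply Lemma 3 to the speakers, messages, decisions and projectors, with a common $\nu$ and a common product of balls $O$.

The speakers are then constant. The projectors are bounded, so they extend analytically to $u=0$. Their ranks are constant, and the inclusions between their ranges persist at $u=0$. For each small $u>0$, Proposition 1 applies on all of $O$. For $i\ne j$ and every $\xi$, it gives

$$D_j\Pi_i(t)\big[\Pi_j(t)\xi\big]=0,\qquad D_jx_i\big[\Pi_j(c)\xi\big]=0.\tag{9}$$

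If $x$ vanishes identically there, we are done. Otherwise write $x=u^\beta\tilde x(E,u)$, where $\beta$ is an integer, $\tilde x$ is analytic and $\tilde x(\cdot,0)\not\equiv0$. Suppose $\beta<\nu$. Dividing (8) by $u^\beta$ gives $\sum_iE_i\tilde x_i(E,0)=0$.

The identities (9) hold with $\tilde x$ in place of $x$, and by continuity they hold at $u=0$. The first gives Definition 2-ii), using the integral curves of $\dot E_j=\Pi_j(t)\xi$. The second gives Definition 2-iii). We have obtained an information structure of length $c$ with a feasible decision that is not identically zero. The proof of Theorem 1 then gives $c\ge\Gamma-1$, a contradiction. Hence $\beta\ge\nu$. ∎

Theorem 2 concerns a communication budget that does not depend on $\sigma$. It makes no claim about a fixed positive margin.

### 5.2 Nonlinear constraints

Let $k,p\ge1$ and $d\ge k+1$. Denote by $\mathcal P$ the space of polynomial maps $\mathbb R^d\to\mathbb R^k$ of degree at most $p$, and by $\mathcal P_0$ the subspace of those vanishing at the origin. Two agents hold private maps $P_1,P_2\in\mathcal P_0$ and are coupled by

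$$x_1-x_2=0,\qquad P_1(x_1)+P_2(x_2)=0.\tag{10}$$

The origin is feasible, and each agent's constraint Jacobian has rank defect $k$. Protocols are defined as before, with $P_i$ in place of $E_i$.

**Theorem 3.** *Every $C^\infty$ protocol on a product of open subsets of $\mathcal P_0$ that satisfies (10) and moves has length*

$$c\ge\binom{k+p+1}{p+1}-k-1.$$

*Near almost every instance, there is such a protocol of length $k\binom{k+p+1}{p}$.*

**Proof.** Proposition 1 did not use the form of the constraint, so it applies here, with smooth manifolds $L_i(t)$. Write $x=x_1=x_2$. Let $h_i(t)$ be the dimension of $\{\xi(x):\xi\in T_i(t)\}\subseteq\mathbb R^k$, and let $\Lambda_i(t)$ be the orthogonal complement of this space. Work at a point of $O$ where $x\ne0$ and all $h_i(t)$ are locally constant. Then $h_i(0)=k$.

Differentiating (10) gives

$$\xi(x)+(P_1+P_2)'(x)\,D_ix[\xi]=0.$$

So $D_ix$ has rank at least $h_i(t)$ on $T_i(t)$. In particular, $h_i(c)=0$ by Definition 2-iii). Each message lowers only the speaker's $h_i$, and by at most one.

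Let $\tau_l$ be the time at which $h_1$ drops from $l$ to $l-1$, and put $n_l=h_2(\tau_l)$. Choose a basis $\lambda_1,\dots,\lambda_k$ of $\mathbb R^k$ with $\lambda_l\in\Lambda_1(\tau_l)$. By the rank bound, there is a smooth family in $L_2(\tau_l)$, parametrized by small $s\in\mathbb R^{n_l}$, along which the decision is

$$y_l(s)=x+J_ls+O(\lVert s\rVert^2),\qquad J_l\text{ injective}.$$

Along this family, $T_1(\tau_l)$ and $h_1(\tau_l)$ are constant. Hence $\lambda_l$ extends smoothly to $\lambda_l(s)$ with $\lambda_l(s)^T\xi(y_l(s))=0$ for all $\xi\in T_1(\tau_l)$. The functionals

$$\varphi_{l,\beta}(\xi)=\partial_s^\beta\big[\lambda_l(s)^T\xi(y_l(s))\big]_{s=0},\qquad\beta\in\mathbb N^{n_l},\ |\beta|\le p,$$

therefore vanish on $T_1(c)$.

These functionals are linearly independent on $\mathcal P$. Indeed, take a nontrivial combination, and among its terms pick $\varphi_{l,\beta}$ with $|\beta|$ largest. Let $v$ be the vector dual to $\lambda_l$ in the basis. Since $J_l$ is injective, there is a homogeneous polynomial $g$ of degree $|\beta|$ with $g(J_ls)=s^\beta$. On $\xi(y)=v\,g(y-x)$, the chosen functional equals $\beta!$ and all others in the combination vanish.

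The codimension of $T_1(c)$ in $\mathcal P$ is at most $c_1+k$, so

$$c_1+k\ge\sum_{l=1}^k\binom{n_l+p}{p}.$$

The same holds with the agents exchanged. For each $l$, the agent that first drops from $l$ to $l-1$ does so while the other's value is at least $l$. The other agent's drop contributes at least one. Hence

$$c+2k\ge\sum_{l=1}^k\left[\binom{l+p}{p}+1\right]=\binom{k+p+1}{p+1}-1+k.$$

For the upper bound, set all but the first $k+1$ variables to zero. Agent 1 announces the $k\binom{k+p+1}{p}-k$ remaining coefficients of $P_1$. For almost every instance, the Jacobian of $P_1+P_2$ at the origin with respect to the first $k$ variables is invertible. Fix the $(k+1)$-th variable at a sufficiently small nonzero constant. The implicit function theorem gives a solution that depends smoothly on nearby data, and agent 2 announces its first $k$ coordinates. ∎

For fixed $p$, both bounds have order $k^{p+1}$, so quadratic constraints have a cubic cost. For $k=1$ the lower bound equals $p$, so no finite length works for all degrees.

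## 6 Illustrative example

### 6.1 Problem setup

Take $N=2$, $Q=3k$, $d_1=d_2=2k$ and $f_i(x_i)=\frac12\lVert x_i-e_1\rVert^2$, where $e_1$ is the first unit vector. With $k\times k$ blocks, let

$$\bar E_1=\begin{bmatrix}I&0\\0&I\\0&0\end{bmatrix},\qquad\bar E_2=\begin{bmatrix}-I&0\\0&0\\0&I\end{bmatrix},\qquad\Omega_i=\{E_i:\lVert E_i-\bar E_i\rVert<1/30\}.$$

Identify $E$ with $[E_1\ E_2]$. We have $\bar E\bar E^T=\operatorname{diag}(2I,I,I)$ and $\lVert E-\bar E\rVert<0.05$, so the singular values of $E$ lie in $[0.95,1.47]$. The unconstrained minimizer $\bar x=(e_1,e_1)$ satisfies $\bar E\bar x=0$. The optimizer $x^*$ is its projection onto $\operatorname{Null}(E)$, so $\lVert\bar x-x^*\rVert\le0.05\sqrt2/0.95<0.08$. The optimal cost is thus below $0.01$, while the origin has cost $1$.

### 6.2 Performance with and without violations

Dual ascent sets $x_i=e_1-E_i^T\lambda$ and $\lambda\leftarrow\lambda+\frac23Ex$, starting from $\lambda=0$. Each agent sends $Q$ numbers per iteration. The error $x-x^*$ lies in $\operatorname{Range}(E^T)$ and is multiplied at each iteration by $I-\frac23E^TE$, whose norm on that space is at most $1/2$. The error after $K$ iterations is therefore below $2^{-K}$, for every $k$.

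Now consider any semialgebraic violation-free algorithm on $\Omega$ in which each agent sends $2Q$ numbers per iteration, as in [1]. After $K\le Q/36$ iterations, it has sent $12kK\le k^2<k^2+2k$ numbers. By Theorem 1, it is still at the origin on almost every instance, with an objective error above $0.99$.

Thus no such algorithm has an error bound that tends to zero uniformly in $Q$, although all condition numbers are bounded. In particular, a bound of the form $C/K^2$ requires $C\ge0.99\lfloor Q/36\rfloor^2$.

## 7 Conclusion

This work showed that, for dense constraints and differentiable protocols, removing the rank condition of [1] has a communication cost governed by the product of the two smallest rank defects. With broadcast messages, the cost was determined exactly for two agents and within a factor of two in general. It persists for inequality constraints with a vanishing margin, and it grows with the degree of polynomial constraints. The exact value for three or more agents, the cost for sparse or otherwise structured matrices, and tight bounds on the number of rounds over general graphs remain open.
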